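\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip,booktabs,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vt}{\mathbf{t}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\gO}{\mathcal{O}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\ESO}{\mathcal{E}_{\mathrm{SO}}}

\title{\textbf{A Sharp Inapproximability Threshold for\\ the Order Error of Data Permutations}}
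\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The order error of a permutation is the largest norm of a prefix sum of the centered gradients. The unified analysis of \citet{li2025} controls permutation-based Stochastic Gradient Descent (SGD) through this quantity, and its best bound for a reused permutation assumes a Nice Permutation, whose order error is comparable to a single gradient. We determine how small an order error can be reached in polynomial time when such a permutation is promised to exist. For $N$ centered vectors in the Euclidean unit ball, Greedy Ordering always reaches $(\frac12+o(1))\sqrt N$. We prove that reaching $(\frac12-\delta)\sqrt N$ is NP-hard for every $\delta>0$, even if the vectors split into zero-sum groups of constant size. Thus the Euclidean Steinitz problem is approximation resistant. The same reduction gives an $\Omega(\sqrt N)$ inapproximability ratio in every $p$-norm with $p\ge2$, the optimal gap of $0$ versus $(1-\delta)\sqrt N$ for Euclidean vector balancing, and the optimal constant in the noise floor of SGD for mean estimation. For client ordering in Federated Learning (FL), the threshold is again $\frac12\sqrt N$, even when order error zero is attainable.
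\end{abstract}

\section{Introduction}

Consider an average of $N$ differentiable losses,
\[
\min_{\vx\in\R^d}\Big[f(\vx):=\frac1N\sum_{n=0}^{N-1}f_n(\vx)\Big],
\qquad \norm{\nabla f_n(\vx)-\nabla f(\vx)}\le\varsigma .
\]
In epoch $q$, permutation-based SGD picks a permutation $\pi_q$ and performs the steps
\begin{equation}\label{eq:sgd}
\vx_q^{n+1}=\vx_q^n-\gamma\nabla f_{\pi_q(n)}(\vx_q^n),\qquad n=0,\dots,N-1,
\end{equation}
where $\vx_q^0=\vx_q$ and $\vx_{q+1}=\vx_q^N$. Recent analyses \citep{lu2022general,lu2022grab,mohtashami2022,li2025} see the permutation only through its \emph{order error}
\[
\bar\phi_q:=\max_{1\le n\le N}\Big\lVert\sum_{i<n}\big(\nabla f_{\pi_q(i)}(\vx_q)-\nabla f(\vx_q)\big)\Big\rVert .
\]
In particular, \citet[Assumption~1 and Theorem~1]{li2025} treat every ordering rule that satisfies
\begin{equation}\label{eq:rec}
\bar\phi_q^2\le\sum_{i=1}^{\nu}A_i\bar\phi_{q-i}^2+\sum_{i=0}^{\nu}B_i\norm{\nabla f(\vx_{q-i})}^2+D\qquad(q\ge\nu),
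\end{equation}
with $A:=\sum_iA_i<1$ and $\sum_iB_i<255(1-A)N^2$. For $L$-smooth losses, the part of their bound that does not decay with the number of epochs is proportional to $\gamma^2L^2D/(1-A)$. Their categories of rules give the following order errors.
\begin{itemize}
\item Arbitrary Permutations give $\gO(N\varsigma)$.
\item Independent Permutations give $\tilde\gO(\sqrt N\varsigma)$ in the case of Random Reshuffling. Greedy Ordering also belongs here, but is not analyzed there.
\item One Permutation keeps its initial order error while the iterates stay near $\vx_0$. This is $\tilde\gO(\sqrt N\varsigma)$ for Shuffle Once (SO) and $\tilde\gO(\varsigma)$ for a \emph{Nice Permutation}.
\item Dependent Permutations give $\tilde\gO(\varsigma)$ in the $\infty$-norm in the case of GraB \citep{lu2022grab,cooper2023}. In the Euclidean norm this is $\tilde\gO(\sqrt d\,\varsigma)$.
\end{itemize}

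The Nice Permutation bound is the only one of these that is both Euclidean and free of polynomial factors in $N$ and $d$. Such a permutation need not exist: if the centered gradients form a regular simplex, all permutations have the same order error. The bound is therefore a statement about favorable data, and it raises a question that worst-case lower bounds do not answer. \emph{If a Nice Permutation exists, how close to it can an efficient algorithm get?}

We answer this question, including the leading constant. No efficient algorithm can turn the promise into even a fixed percentage of improvement over what Greedy Ordering guarantees without it, unless $\mathsf P=\mathsf{NP}$. The reason is that data made of small zero-sum groups are computationally indistinguishable from data that behave like a simplex under \emph{every bounded weighting} of the examples. Prefixes, signings, client cohorts and the exponential weights of SGD are all bounded weightings, so one theorem gives all the hardness entries of Table~\ref{tab:main}.

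\begin{table}[ht]
\centering\small
\caption{Thresholds for $\varsigma=1$ and any fixed $\delta>0$. It is NP-hard to get below the last column, even when the value in the second column is attainable. The hidden constants in the second column depend only on $\delta$.}
\label{tab:main}
\begin{tabular}{llll}
\toprule
\textbf{Quantity}&\textbf{Attainable}&\textbf{Polynomial time}&\textbf{Hard below}\\
\midrule
Squared order error (Ex.~\ref{ex:greedy}, \ref{ex:nice})&$\gO(1)$&$(N+2)/4$&$(1-\delta)N/4$\\
$D/(1-A)$ in \eqref{eq:rec} (Ex.~\ref{ex:dependent})&$\gO(1)$&$(N+2)/4$&$(1-\delta)N/4$\\
Order error in the $p$-norm, $2\le p<\infty$ (Ex.~\ref{ex:norms})&$\gO(1)$&$\gO(d^{1/p}\log(dN))$&$d^{1/p}/4$\\
Squared norm of a signed sum (Ex.~\ref{ex:signs})&$0$&$N$&$(1-\delta)N$\\
Noise floor relative to SO, $\gamma=\frac1{32LN}$ (Ex.~\ref{ex:floor})&$\gO(1/N)$&$1$&$1-\delta$\\
Squared order error in FL (Thm.~\ref{thm:FL})&$0$&$(N+2)/4$&$(1-\delta)N/4$\\
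\bottomrule
\end{tabular}
\end{table}

We make two contributions.
\begin{itemize}
\item Example ordering in SGD. We prove the indistinguishability theorem (Section~\ref{sec:hardness}) and derive the thresholds from it (Section~\ref{sec:cases}). The closest earlier results are the hardness gaps for signed sums of \citet{guruswami2004} and \citet{charikar2011}. They lose a constant factor, and their positive instances provide one good signing, not a good ordering. See Appendix~\ref{apx:related}.
\item Client ordering in FL (Section~\ref{sec:FL}). We show that the same threshold holds for every sufficiently large constant number of clients per round, and that this number must grow as $\delta\to0$.
\end{itemize}

\section{Hardness Analysis}\label{sec:hardness}

\textit{Notations.} A norm without a subscript is Euclidean, and $[n]=\{1,\dots,n\}$. For $\vt\in\R^N$, let $\bar t$ be the mean of its entries and let
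\[
\Psi(\vt):=\sum_{n}(t_n-\bar t)^2 .
\]

\subsection{Setup}

We normalize $\varsigma=1$. A \emph{family} is a list of $N\ge2$ rational vectors $\vz_0,\dots,\vz_{N-1}\in\R^d$ with $\sum_n\vz_n=0$ and $\norm{\vz_n}\le1$. We write
\[
\mZ\vt:=\sum_nt_n\vz_n,\qquad
\vs_\pi^n:=\sum_{i<n}\vz_{\pi(i)},\qquad
\bar\phi^{(p)}(\pi):=\max_{n\in[N]}\norm{\vs_\pi^n}_p,\qquad
\bar\phi(\pi):=\bar\phi^{(2)}(\pi).
\]
Every family is the list of centered gradients of a mean estimation problem,
\begin{equation}\label{eq:quad}
f_n(\vx)=\tfrac L2\norm{\vx}^2+\langle\vz_n,\vx\rangle,\qquad f(\vx)=\tfrac L2\norm{\vx}^2 .
\end{equation}
Here $\nabla f_n-\nabla f=\vz_n$ everywhere, so $\bar\phi_q=\bar\phi(\pi_q)$. A good permutation stays good however far the iterates move, and the only difficulty is to find it.

\subsection{Nice and Rigid Families}

\begin{definition}[Nice family]
A family is \emph{$G$-nice} if it can be partitioned into groups of exactly $G$ vectors, each with sum zero.
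\end{definition}

Listing the groups one after another gives a permutation with $\bar\phi\le G/2$. We call it the \emph{planted} permutation.

\begin{definition}[Rigid family]
A family is \emph{$\delta$-rigid} if
\[
\norm{\mZ\vt}^2\ge\Psi(\vt)-\delta N\qquad\text{for all }\vt\in[-1,1]^N .
\]
\end{definition}

For comparison, the simplex $\vz_n=\mathbf e_n-\one/N$ has $\norm{\mZ\vt}^2=\Psi(\vt)$. For any family, assigning the weights $\vt$ to the vectors in random order gives at most $\frac N{N-1}\Psi(\vt)$ in expectation (Lemma~\ref{lem:random}). Rigidity says that no assignment does noticeably better than a random one.

\subsection{Main Theorem}

\begin{theorem}\label{thm:main}
For every rational $\delta\in(0,1)$ there is an integer $G_0(\delta)$ such that, for every fixed $G\ge G_0(\delta)$, it is NP-hard to distinguish $G$-nice families from $\delta$-rigid families. This holds even if $N/G$ is an even integer larger than any prescribed constant, $d\le(1+\delta)N$, and all vectors satisfy $\norm{\vz_n}\ge1-\delta$ and $\norm{\vz_n}_1\le2$.
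\end{theorem}

The proof (Appendix~\ref{apx:main}) has two steps. The first turns a Label Cover instance into a sparse homogeneous linear system. If the instance is satisfiable, the all-ones vector is a sum of $0/1$ solutions with constant support. If it is far from satisfiable, every bounded approximate solution is nearly constant on the main variables.

The second step replaces each variable by many examples. These form a simplex and also carry a small multiple of the variable's column. A prefix selects some fraction of each simplex. Either the fractions violate the system, which makes the prefix sum long, or they are nearly equal, so the simplices are cut as a random prefix would cut them.

The difficulty specific to ordering lies in the nice case. A reduction for signed sums needs just one zero-sum half. We need linearly many disjoint zero-sum groups, each of constant size, while still testing one global labeling. We achieve this by cutting long codes into slices and gluing the slices along an expander.

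\section{Case Studies}\label{sec:cases}

Fix a rational $\delta\in(0,1)$ and $G\ge G_0(\delta)$. We call a task \emph{hard} if solving it on all $G$-nice families in polynomial time implies $\mathsf P=\mathsf{NP}$, and solving it in randomized polynomial time with inverse polynomial success probability implies $\mathsf{RP}=\mathsf{NP}$. The algorithm is given all the vectors. Proofs are in Appendix~\ref{apx:cases}.

\subsection{Analyses of Greedy, Nice and Dependent Permutations}

\textit{Analysis of Greedy Ordering.} The upper bound is an elementary averaging argument, for which we claim no novelty. It needs the vectors to be centered, as they are in the greedy rule of \citet{mohtashami2022}.

\begin{example}[Greedy Ordering]\label{ex:greedy}
Let $\pi(n)$ be an unused index $i$ that minimizes $\norm{\vs_\pi^n+\vz_i}$. Then, for every family,
\[
\norm{\vs_\pi^n}^2\le\frac{n(N-n)}{N-1}\quad\text{for all }n,
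\qquad\text{and so}\qquad \bar\phi(\pi)^2\le\frac{N+2}4 .
\]
\end{example}

\textit{Analysis of Nice Permutation.} This guarantee is optimal at every prefix length, up to an additive $\gO(\delta N)$.

\begin{example}[Nice Permutation]\label{ex:nice}
It is hard to find a permutation $\pi$ and an index $n$ with
\[
\norm{\vs_\pi^n}^2<\frac{n(N-n)}N-\frac{\delta N}4 .
\]
In particular, it is hard to find $\pi$ with $\bar\phi(\pi)^2<(1-\delta)N/4$, although the planted permutation has $\bar\phi\le G/2$.
\end{example}

\textit{Analysis of Dependent Permutations.} Improving the permutation from epoch to epoch does not move the threshold. Greedy Ordering satisfies \eqref{eq:rec} with $\nu=B_0=0$ and $D=(N+2)/4$, and the planted permutation does so with $D=G^2/4$.

\begin{example}[Dependent Permutations]\label{ex:dependent}
Fix $\nu$ and $A_1,\dots,A_\nu\ge0$ with $A<1$. Run \eqref{eq:sgd} on \eqref{eq:quad} with $L=1$, $\vx_0=0$ and $\gamma=N^{-2}$ for $N^2$ epochs. It is hard to generate permutations that satisfy \eqref{eq:rec} with nonnegative $B_i$ and $D$ such that
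\[
\sum_iB_i\le255(1-A)N^2\qquad\text{and}\qquad\frac D{1-A}\le(1-2\delta)\frac N4 .
\]
\end{example}

The examples of \citet{li2025} verify \eqref{eq:rec} for all sufficiently small step sizes. Among efficient rules with a Euclidean guarantee of this kind, Greedy Ordering therefore has the optimal dimension-free constant, even on nice data.

\subsection{Analyses of GraBs}

\textit{Analysis of other norms.} \citet{li2025} allow any $p$-norm with $p\ge2$. A round of balancing and reordering replaces $\bar\phi^{(\infty)}$ by at most $\frac12\bar\phi^{(\infty)}+\gO(\log(dN))$ with high probability \citep{harvey2014,alweiss2021,lu2022grab}. Hence $\lceil\log_2N\rceil$ rounds give $\bar\phi^{(p)}=\gO(d^{1/p}\log(dN))$. The factor $d^{1/p}$ cannot be removed on nice data.

\begin{example}[All $p$-norms]\label{ex:norms}
There are absolute constants $G,c>0$ such that the following problems are NP-hard.
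\begin{itemize}
\item For $2\le p<\infty$: distinguishing $\min_\pi\bar\phi^{(p)}(\pi)\le G/2$ from $\min_\pi\bar\phi^{(p)}(\pi)\ge d^{1/p}/4$. This remains true for $d\le N^a$, for any fixed $a>0$.
\item For $2\le p\le\infty$: approximating $\min_\pi\bar\phi^{(p)}(\pi)$ within a factor $c\sqrt N$.
\end{itemize}
For $p=2$, Greedy Ordering is a $\sqrt{N+2}$-approximation.
\end{example}

\textit{Analysis of balancing.} GraB reduces ordering to the choice of signs. Independent random signs give a signed sum with expected squared norm at most $N$. This too is optimal, with its constant.

\begin{example}[Balancing]\label{ex:signs}
Given rational vectors $\vv_0,\dots,\vv_{N-1}$ in the Euclidean unit ball, it is NP-hard to distinguish the case in which $\sum_n\epsilon_n\vv_n=0$ for some signs $\epsilon_n\in\{\pm1\}$ from the case in which $\norm{\sum_n\epsilon_n\vv_n}^2\ge(1-\delta)^3N$ for all signs.
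\end{example}

\subsection{Analysis of the Noise Floor}

The order error enters upper bounds, so one may ask whether the threshold also appears in the iterates. Run \eqref{eq:sgd} on \eqref{eq:quad} from the minimizer $\vx_0=0$, so that all the error comes from visiting the examples one at a time. As in \citet{koloskova2024}, we average over all steps:
\[
\gE_Q:=\frac1{NQ}\sum_{q=0}^{Q-1}\sum_{n=1}^N\norm{\nabla f(\vx_q^n)}^2 .
\]
Let $\ESO$ be the limit of $\E\,\gE_Q$ as $Q\to\infty$ under Shuffle Once, with the same family and step size.

\begin{example}[Mean estimation]\label{ex:floor}
Let $0<\gamma<1/L$ and $H:=\min\{N,\lceil1/(\gamma L)\rceil\}$. Suppose that $N\ge1/\delta$ and $\norm{\vz_n}\ge1-\delta$ for all $n$. There is an absolute constant $C$ such that the following hold.
\begin{itemize}
\item If the family is $G$-nice, reusing the planted permutation gives $\gE_Q\le\frac{600G^2}{(1-\delta)^2H}\,\ESO$ for all $Q$.
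\item If the family is $\delta$-rigid, \emph{every} sequence of permutations gives $\gE_Q\ge(1-C\delta)\ESO$ for all $Q\ge\delta^{-1}(\gamma L)^{-3}$.
\item If the family is $\delta$-rigid and $\gamma\le1/(LN)$, every reused permutation gives $\lim_q\norm{\nabla f(\vx_q)}^2\ge(1-C\delta)\ESO$.
\end{itemize}
In particular, for $L=1$, $\gamma=1/(32N)$ and $Q=\lceil(32N)^3/\delta\rceil$, it is hard to reach $\gE_Q<(1-C\delta)\ESO$, even on families where $\gE_Q=\gO(\ESO/N)$ is attainable.
\end{example}

\section{Federated Learning}\label{sec:FL}

\textit{Setup.} Now the $f_n$ are the objectives of $N$ clients. Under regularized participation, the permuted list is cut into cohorts of $S$ clients, where $S$ divides $N$, and each cohort carries out one round. The bound of \citet[Definition~3 and Theorem~2]{li2025} depends on the client order only through the prefix sums at the ends of rounds. We also consider the mean squared error of a cohort's average gradient.

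\begin{definition}
The order error and the cohort error in FL are
\[
\bar\varphi(\pi):=\max_{j\in[N/S]}\norm{\vs_\pi^{jS}},\qquad
\mathcal R(\pi):=\frac SN\sum_{j=1}^{N/S}\Big\lVert\frac{\vs_\pi^{jS}-\vs_\pi^{(j-1)S}}S\Big\rVert^2 .
\]
\end{definition}

\textit{Main theorem.} Greedy Ordering gives $\bar\varphi^2\le(N+2)/4$, and a random permutation gives $\E\,\mathcal R\le1/S$ by Lemma~\ref{lem:random}. Both constants are optimal, even when the clients can be arranged so that every cohort has exactly the global gradient.

\begin{theorem}\label{thm:FL}
For every fixed $S\ge G_0(\delta)$, it is NP-hard to distinguish the following cases.
\begin{itemize}
\item Some permutation has $\bar\varphi(\pi)=0$ and $\mathcal R(\pi)=0$.
\item Every permutation has $\bar\varphi(\pi)^2\ge(1-\delta)N/4$ and $\mathcal R(\pi)\ge(1-2\delta)/S$.
\end{itemize}
\end{theorem}

\textit{Case studies.} The cohort size has to depend on $\delta$, because small zero-sum cohorts can be enumerated.

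\begin{example}[Small cohorts]\label{ex:small}
Suppose that $\min_\pi\bar\varphi(\pi)=0$. For $S=2$, a permutation with $\bar\varphi=0$ can be found in polynomial time. For every fixed $S$, one with $\bar\varphi^2\le((1-1/S)N+2)/4$ can be found in polynomial time. Hence $G_0(\delta)\ge1/\delta$ unless $\mathsf P=\mathsf{NP}$.
\end{example}

\section{Conclusion}

The polynomial-time threshold for the Euclidean order error is $\frac12\sqrt N\varsigma$, in both SGD and FL, and the existence of a Nice Permutation does not lower it. Efficient use of the Nice Permutation bound thus requires further structure in the data.

The results are conditional on $\mathsf P\ne\mathsf{NP}$ (or $\mathsf{RP}\ne\mathsf{NP}$ for randomized rules) and need $d$ to be at least a fixed power of $N$. For permutations that vary across epochs, Example~\ref{ex:floor} concerns the average over all steps and not the best end-of-epoch iterate. Three questions remain. First, our $G_0(\delta)$ is very large, and we do not know the threshold for $S=3$. Second, the constant is sharp only for $p=2$. Third, it would be useful to identify conditions on the gradients under which zero-sum groups can be recovered.

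\begin{thebibliography}{99}\small
\bibitem[Alweiss et al.(2021)]{alweiss2021} R. Alweiss, Y. P. Liu, and M. Sawhney. Discrepancy minimization via a self-balancing walk. \emph{STOC}, 2021.
\bibitem[Arora et al.(1998)]{arora1998} S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM}, 1998.
\bibitem[Arora et al.(2005)]{arora2005} S. Arora, E. Berger, E. Hazan, G. Kindler, and M. Safra. On non-approximability for quadratic programs. \emph{FOCS}, 2005.
\bibitem[Bansal and Nikolov(2026)]{bansal2026} N. Bansal and A. Nikolov. Discrepancy theory: An algorithmic and geometric perspective. arXiv:2608.00140, 2026.
\bibitem[Bellare et al.(1998)]{bellare1998} M. Bellare, O. Goldreich, and M. Sudan. Free bits, PCPs, and nonapproximability: Towards tight results. \emph{SIAM J. Comput.}, 1998.
\bibitem[Brieden(2002)]{brieden2002} A. Brieden. Geometric optimization problems likely not contained in APX. \emph{Discrete Comput. Geom.}, 2002.
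\bibitem[Bri\"et et al.(2015)]{briet2015} J. Bri\"et, O. Regev, and R. Saket. Tight hardness of the non-commutative Grothendieck problem. \emph{FOCS}, 2015.
\bibitem[Cha et al.(2023)]{cha2023} J. Cha, J. Lee, and C. Yun. Tighter lower bounds for shuffling SGD: Random permutations and beyond. \emph{ICML}, 2023.
\bibitem[Charikar et al.(2011)]{charikar2011} M. Charikar, A. Newman, and A. Nikolov. Tight hardness results for minimizing discrepancy. \emph{SODA}, 2011.
\bibitem[Cooper et al.(2023)]{cooper2023} A. F. Cooper, W. Guo, K. Pham, T. Yuan, C. F. Ruan, Y. Lu, and C. De Sa. Coordinating distributed example orders for provably accelerated training. \emph{NeurIPS}, 2023.
\bibitem[Dinur(2007)]{dinur2007} I. Dinur. The PCP theorem by gap amplification. \emph{J. ACM}, 2007.
\bibitem[Emmanouilidis(2027)]{emmanouilidis2027} K. Emmanouilidis. Random reshuffling: General analysis and improved rates. arXiv:2612.42798, 2027.
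\bibitem[Feige(1998)]{feige1998} U. Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM}, 1998.
\bibitem[Guruswami(2004)]{guruswami2004} V. Guruswami. Inapproximability results for set splitting and satisfiability problems with no mixed clauses. \emph{Algorithmica}, 2004.
\bibitem[Guruswami et al.(2011)]{guruswami2011} V. Guruswami, J. H{\aa}stad, R. Manokaran, P. Raghavendra, and M. Charikar. Beating the random ordering is hard: Every ordering CSP is approximation resistant. \emph{SIAM J. Comput.}, 2011.
\bibitem[Guruswami et al.(2012)]{guruswami2012} V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. \emph{SODA}, 2012.
\bibitem[Harvey and Samadi(2014)]{harvey2014} N. Harvey and S. Samadi. Near-optimal herding. \emph{COLT}, 2014.
\bibitem[Koloskova et al.(2024)]{koloskova2024} A. Koloskova, N. Doikov, S. U. Stich, and M. Jaggi. On convergence of incremental gradient for non-convex smooth functions. \emph{ICML}, 2024.
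\bibitem[Li et al.(2025)]{li2025} Y. Li, X. Lyu, and Z. Liu. A unified analysis of stochastic gradient descent with arbitrary data permutations and beyond. arXiv:2501.16117, 2025.
\bibitem[Lu et al.(2022a)]{lu2022general} Y. Lu, S. Y. Meng, and C. De Sa. A general analysis of example-selection for stochastic gradient descent. \emph{ICLR}, 2022.
\bibitem[Lu et al.(2022b)]{lu2022grab} Y. Lu, W. Guo, and C. De Sa. GraB: Finding provably better data permutations than random reshuffling. \emph{NeurIPS}, 2022.
\bibitem[Mishchenko et al.(2020)]{mishchenko2020} K. Mishchenko, A. Khaled, and P. Richt\'arik. Random reshuffling: Simple analysis with vast improvements. \emph{NeurIPS}, 2020.
\bibitem[Mohtashami et al.(2022)]{mohtashami2022} A. Mohtashami, S. U. Stich, and M. Jaggi. Characterizing and finding good data orderings for fast convergence of sequential gradient methods. arXiv:2202.01838, 2022.
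\bibitem[OpenAI(2026)]{openai2026} OpenAI. The Euclidean Steinitz--Bergstr\"om theorem. Preprint, github.com/openai/math, 2026.
\bibitem[Rajput et al.(2022)]{rajput2022} S. Rajput, K. Lee, and D. Papailiopoulos. Permutation-based SGD: Is random optimal? \emph{ICLR}, 2022.
\bibitem[Raz(1998)]{raz1998} R. Raz. A parallel repetition theorem. \emph{SIAM J. Comput.}, 1998.
\bibitem[Russo and Wei(2026)]{russo2026} M. Russo and J. Wei. The online Steinitz problem. arXiv:2610.16715, 2026.
\bibitem[Spielman and Zhang(2022)]{spielman2022} D. A. Spielman and P. Zhang. Hardness results for Weaver's discrepancy problem. arXiv:2205.01482, 2022.
\end{thebibliography}

\clearpage
\appendix
\begin{center}\LARGE Appendix\end{center}

\section{Related Work}\label{apx:related}

Lower bounds for example ordering. \citet{rajput2022} and \citet{cha2023} construct instances on which no sequence of permutations exceeds a given rate; see also the survey of \citet{emmanouilidis2027}. Those results limit the best ordering of a bad instance. Ours limit efficient algorithms on instances that have an excellent ordering. \citet{mohtashami2022} raise the problem of finding such orderings and propose the greedy rule as a heuristic.

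The Steinitz problem. Minimizing the order error is the Steinitz rearrangement problem \citep[Section~1.4]{bansal2026}. Most work concerns bounds that hold for all families. In the Euclidean norm, a recent preprint gives an ordering with error $\gO(\sqrt d)$ \citep{openai2026}, and \citet{russo2026} give an online algorithm with error $\gO(\log N+\sqrt{d\log N})$. We do not use these results. We are not aware of a published inapproximability ratio of order $\sqrt N$ for this problem. Ordering constraint satisfaction problems of bounded arity are approximation resistant under the Unique Games Conjecture \citep{guruswami2011}. The order error is not of that form, and we do not need that conjecture.

Hardness of balancing. The bounded-occurrence set splitting gap of \citet{guruswami2004} gives a gap of $0$ versus $c\sqrt N$, for a small constant $c$, in the setting of Example~\ref{ex:signs}. \citet{charikar2011} and \citet{spielman2022} amplify it to gaps of the optimal order for the problems of Spencer and Weaver. Example~\ref{ex:signs} raises $c$ to any constant below one.

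Sources of the technique. Long codes are due to \citet{bellare1998}. \citet{arora2005} penalize the nonlinear part of a long code and decode from the fact that a bounded linear function has summable coefficients; Lemma~\ref{lem:sound} uses this idea. Imposing Label Cover constraints through a linear subspace appears in \citet{guruswami2012} and \citet{briet2015}. Our intermediate problem is a form of norm maximization over a polytope, whose hardness was studied by \citet{brieden2002}. The additions here are the hubs and tests, which give solutions of constant support, and the passage from the linear system to rigid families.

\section{Helper Lemmas}

The reduction uses two published results. The first follows from the PCP theorem \citep{arora1998} by applying parallel repetition \citep{raz1998} to the 3SAT-5 instances of \citet{feige1998}.

\begin{lemma}[Label Cover]\label{lem:LC}
For every $\beta>0$ there are integers $R$ and $\Delta$ for which the following problem is NP-hard. The input is a bipartite graph $(U,V,E)$ with all degrees in $[\Delta]$ and all degrees in $U$ equal, together with a map $\sigma_{uv}:[R]\to[R]$ for each edge. A labeling $\ell:U\cup V\to[R]$ satisfies the edge $uv$ if $\sigma_{uv}(\ell(u))=\ell(v)$. One must distinguish the \emph{satisfiable} case, where some labeling satisfies all edges, from the \emph{far} case, where every labeling satisfies at most a fraction $\beta$ of them.
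\end{lemma}

The second follows from explicit constant-degree expanders on any number of vertices \citep[Section~2]{dinur2007} by adding loops and taking a power.

\begin{lemma}[Expanders]\label{lem:expander}
For every $\alpha>0$ there is an integer $k$ such that, given $m$, one can construct in polynomial time a $k$-regular multigraph on $[m]$, with loops allowed, whose normalized adjacency matrix $\mathbf P$ satisfies $\norm{\mathbf P\vv}\le\alpha\norm{\vv}$ for all $\vv\perp\one$.
\end{lemma}

The next lemma is the weighted form of the usual variance formula for sampling without replacement; compare \citet[Lemma~1]{mishchenko2020}.

\begin{lemma}\label{lem:random}
For every family, every $\vw\in\R^N$ and a uniformly random permutation $\pi$,
\[
\E\Big\lVert\sum_iw_i\vz_{\pi(i)}\Big\rVert^2=\frac{\sum_n\norm{\vz_n}^2}{N-1}\,\Psi(\vw).
\]
\end{lemma}
\begin{proof}
Adding a constant to all weights changes neither side, so assume $\bar w=0$. Let $a=\frac1N\sum_n\norm{\vz_n}^2$. Since the family sums to zero, $\E\langle\vz_{\pi(i)},\vz_{\pi(j)}\rangle=-a/(N-1)$ for $i\ne j$. Also $\sum_{i\ne j}w_iw_j=-\Psi(\vw)$. The left side is therefore $a\Psi(\vw)(1+\frac1{N-1})$.
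\end{proof}

\begin{lemma}\label{lem:rigid}
Let the family be $\delta$-rigid.
\begin{itemize}
\item[(a)] For all $\pi$ and $n$, we have $\norm{\vs_\pi^n}^2\ge n(N-n)/N-\delta N/4$.
\item[(b)] If finitely many vectors $\vw^j\in\R^N$ satisfy $\sum_j|w_n^j|\le B$ for every $n$, where $B>0$, then
\[
\sum_j\norm{\mZ\vw^j}^2\ge\sum_j\Psi(\vw^j)-\delta B^2N .
\]
\end{itemize}
\end{lemma}
\begin{proof}
For (a), let $\vt$ be $+1$ on the prefix and $-1$ elsewhere. Then $\mZ\vt=2\vs_\pi^n$ and $\Psi(\vt)=4n(N-n)/N$.

For (b), take independent uniform signs $\epsilon_j$ and apply rigidity to $\vt=B^{-1}\sum_j\epsilon_j\vw^j\in[-1,1]^N$. Both $\norm{\mZ\vt}^2$ and $\Psi(\vt)$ are quadratic forms, so their cross terms vanish in expectation.
\end{proof}

\begin{lemma}\label{lem:abel}
Let $0<\rho<1$. If all partial sums $\vs_\tau=\sum_{j<\tau}\vv_j$ of a sequence have norm at most $B$, then $\lVert\sum_{j<\tau}\rho^{\tau-1-j}\vv_j\rVert\le2B$ for all $\tau$.
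\end{lemma}
\begin{proof}
By summation by parts, the sum equals $\vs_\tau-(1-\rho)\sum_{j=1}^{\tau-1}\rho^{\tau-1-j}\vs_j$.
\end{proof}

\section{Theorem~\ref{thm:main}}\label{apx:main}

Set
\[
\alpha:=\frac1{\lceil18/\delta\rceil},\qquad J:=\frac3\alpha,\qquad\beta:=\frac\alpha J .
\]
Take a Label Cover instance from Lemma~\ref{lem:LC} with this $\beta$, and identify $U$ with $[m]$. Taking disjoint copies preserves both cases, so we may assume that $m$ is even and larger than any prescribed constant.

Take the multigraph of Lemma~\ref{lem:expander}, and let $\Gamma(u,j)$ be the $j$-th neighbor of $u$ in it. Every $h\in[m]$ equals $\Gamma(u,j)$ for exactly $k$ pairs $(u,j)$. From now on, ``neighbor'' refers to the Label Cover graph, and ``constant'' means depending only on $\delta$.

\subsection{The Linear System}

A \emph{test} $\chi$ at $v\in V$ is a list $(u_s,\ell_s,i_s,j_s)_{s\in[J]}$ in which each $u_s$ is a neighbor of $v$, $\ell_s\in[R]$ and $i_s,j_s\in[k]$, and the $J$ labels $\sigma_{u_sv}(\ell_s)$ are pairwise distinct. The vertices $u_s$ need not be distinct, and tests at different vertices $v$ count as different. There are at most $W:=(\Delta Rk^2)^J$ tests at each $v$. Let $b:=1+2k\Delta W$.

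The system has the following variables:
\begin{itemize}
\item a \emph{code variable} $y_u(a)$ for every $u\in U$ and $a\in[k]^R$;
\item a \emph{hub variable} $y^{\rm hub}_h$ for every $h\in[m]$;
\item two \emph{test variables} $y_\chi^+$ and $y_\chi^-$ for every test $\chi$;
\item \emph{dummy variables}, as many as are needed to have exactly $(b-1)m$ test and dummy variables in total.
\end{itemize}
The last item is possible because $|V|\le\Delta m$. Define the linear forms
\[
\mu_u:=\E_a\,y_u(a),\qquad g_{u,\ell}(j):=\E_a[y_u(a)\mid a_\ell=j]-\mu_u ,
\]
where $a$ is uniform on $[k]^R$. Each $g_{u,\ell}$ has mean zero on $[k]$. The equations are
\begin{align}
y_u(a)-\mu_u-\sum_{\ell\in[R]}g_{u,\ell}(a_\ell)&=0&&(u\in U,\ a\in[k]^R),\label{eq:E1}\\
\mu_u-\frac1k\sum_{j\in[k]}y^{\rm hub}_{\Gamma(u,j)}&=0&&(u\in U),\label{eq:E2}\\
y_\chi^+-y_\chi^--\sum_{s\in[J]}\big(g_{u_s,\ell_s}(i_s)-g_{u_s,\ell_s}(j_s)\big)&=0&&(\chi\text{ a test}).\label{eq:E3}
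\end{align}
Let $\mM$ be the matrix whose rows are these left sides. Constant vectors solve the system, so $\mM\one=0$. There are at most as many equations as variables.

The entries of $\mM$ are rationals of constant size. A code variable occurs in at most $k^R+1+\Delta W$ equations, a hub variable in at most $k$, a test variable in one, and a dummy variable in none. Hence every column of $\mM$ has $1$-norm at most some constant integer $\Lambda\ge1$.

\subsection{Solutions of the Linear System}

\begin{lemma}\label{lem:complete}
In the satisfiable case, the variables can be partitioned into $m$ blocks whose indicator vectors lie in $\ker\mM$. Each block has $k^R$ code variables, one hub variable, and $b-1$ test or dummy variables.
\end{lemma}
\begin{proof}
Let $\ell(\cdot)$ satisfy all edges. We index the blocks by $h\in[m]$. Put $y_h^{\rm hub}$ in block $h$, and put $y_u(a)$ in block $\Gamma(u,a_{\ell(u)})$. Every block receives $k\cdot k^{R-1}$ code variables.

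Let $\chi$ be a test at $v$, and call $s$ \emph{active} if $\ell_s=\ell(u_s)$. An active index has $\sigma_{u_sv}(\ell_s)=\ell(v)$, so there is at most one. If $s$ is active, put $y_\chi^+$ in block $\Gamma(u_s,i_s)$ and $y_\chi^-$ in block $\Gamma(u_s,j_s)$. If no index is active, put both in block $\Gamma(u_1,i_1)$.

A test variable at $v$ can enter block $h$ only if $h=\Gamma(u,j)$ for some $j$ and some neighbor $u$ of $v$. So each block receives at most $k\cdot\Delta\cdot2W=b-1$ test variables. Add dummy variables to make this number exactly $b-1$.

Now let $\vy$ be the indicator vector of block $h$. Then $y_u(a)=\one[\Gamma(u,a_{\ell(u)})=h]$ depends on one letter of $a$ only. Therefore
\[
\mu_u=\frac{|\{j:\Gamma(u,j)=h\}|}k,\qquad
g_{u,\ell(u)}(j)=\one[\Gamma(u,j)=h]-\mu_u,\qquad
g_{u,\ell}\equiv0\ \text{ for }\ell\ne\ell(u).
\]
This gives \eqref{eq:E1} and \eqref{eq:E2}. In \eqref{eq:E3}, only an active index contributes to the sum. If $s$ is active, its contribution is $\one[\Gamma(u_s,i_s)=h]-\one[\Gamma(u_s,j_s)=h]=y_\chi^+-y_\chi^-$. If no index is active, the sum is zero and $y_\chi^+=y_\chi^-$.
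\end{proof}

\begin{lemma}\label{lem:sound}
In the far case, let $\vy$ have entries in $[-1,1]$ and satisfy $\norm{\mM\vy}^2\le\alpha^3m/\Delta$. Let $\bar y$ be the mean of its hub variables. Then
\[
\frac1m\sum_{u\in U}\E_a\big(y_u(a)-\bar y\big)^2\le12\alpha .
\]
\end{lemma}
\begin{proof}
\emph{Few vertices are near a violated equation.} Call an equation \emph{violated} if its left side exceeds $\alpha$ in absolute value. At most $\alpha m/\Delta$ equations are violated. Call $u$ \emph{bad} if one of its equations \eqref{eq:E1} or \eqref{eq:E2} is violated, or if \eqref{eq:E3} is violated for a test at a neighbor of $u$. Otherwise call $u$ \emph{good}. A violated equation makes at most $\Delta$ vertices bad, so at most $\alpha m$ vertices are bad.

\emph{Few good vertices have a heavy label.} Let $\omega_{u,\ell}:=\max_jg_{u,\ell}(j)-\min_jg_{u,\ell}(j)$, and call $\ell$ \emph{heavy} for $u$ if $\omega_{u,\ell}\ge\alpha$. For $v\in V$, let
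\[
\mathcal L_v:=\{\sigma_{uv}(\ell):uv\in E,\ \ell\text{ is heavy for }u\}.
\]
Suppose that $|\mathcal L_v|\ge J$. Choose pairs $(u_s,\ell_s)$ that give $J$ distinct elements of $\mathcal L_v$. Let $i_s$ maximize and $j_s$ minimize $g_{u_s,\ell_s}$. For the resulting test, the sum in \eqref{eq:E3} is at least $J\alpha=3$, while $y_\chi^+-y_\chi^-\le2$. The equation is thus violated. Consequently, $|\mathcal L_v|<J$ for every neighbor $v$ of a good vertex.

Let $U'$ be the set of good vertices that have a heavy label. Give each $u\in U'$ a heavy label, give each $v$ with $\mathcal L_v\ne\emptyset$ a uniformly random label from $\mathcal L_v$, and label all other vertices arbitrarily. Every edge at a vertex of $U'$ is satisfied with probability at least $1/J$. Since all degrees in $U$ are equal, $|U'|/(mJ)\le\beta$. That is, $|U'|\le\alpha m$.

\emph{The remaining codes are nearly constant.} Let $u$ be good and have no heavy label. Apply \eqref{eq:E1} at a word $a$ that maximizes every $g_{u,\ell}(a_\ell)$ and at a word that minimizes every one. Subtracting gives $\sum_\ell\omega_{u,\ell}\le2+2\alpha\le4$. The letters of a uniform word are independent, and a random variable with range of length $\omega$ has variance at most $\omega^2/4$. Hence
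\[
\E_a\Big(\sum_\ell g_{u,\ell}(a_\ell)\Big)^2\le\frac14\sum_\ell\omega_{u,\ell}^2\le\frac\alpha4\sum_\ell\omega_{u,\ell}\le\alpha .
\]
Let $\vv:=\mathbf P(\vy^{\rm hub}-\bar y\one)$. Lemma~\ref{lem:expander} gives $\norm{\vv}^2\le\alpha^2m$. Since $u$ is good, \eqref{eq:E1} and \eqref{eq:E2} give
\[
|y_u(a)-\bar y|\le\Big|\sum_\ell g_{u,\ell}(a_\ell)\Big|+|v_u|+2\alpha ,
\]
and so $\E_a(y_u(a)-\bar y)^2\le3(\alpha+v_u^2+4\alpha^2)$.

These vertices contribute at most $3\alpha+15\alpha^2\le4\alpha$ to the average in the statement. There are at most $2\alpha m$ other vertices, and for them $(y_u(a)-\bar y)^2\le4$. They contribute at most $8\alpha$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\emph{The examples.} Define the constant integers
\[
\kappa:=\frac{2b}\alpha,\qquad G_1:=\kappa k^R+b,\qquad r_0:=\frac{2G_1\Delta\Lambda^2}{\alpha^5},\qquad G_0:=r_0G_1 .
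\]
Given $G\ge G_0$, write $G=rG_1+r'$ with $0\le r'<G_1$. Then $r\ge r_0>r'$ and $G\le2rG_1$. Each variable $i$ receives its own set $C_i$ of $r_i$ examples, where
\[
r_i=\begin{cases}r\kappa&\text{for a code variable},\\ r+r'&\text{for a hub variable},\\ r&\text{for a test or dummy variable}.\end{cases}
\]
The number of examples is $N=mG$. Those that do not belong to a code variable number
\begin{equation}\label{eq:light}
m(rb+r')\le2rbm=\alpha r\kappa m\le\alpha N .
\end{equation}

\emph{The vectors.} Let $\mM_i$ be the column of variable $i$, and let $\one_{C_i}\in\R^N$ be the indicator vector of $C_i$. For $n\in C_i$, set
\[
\vz_n:=\Big((1-\alpha)\Big(\mathbf e_n-\frac{\one_{C_i}}{r_i}\Big),\ \ \frac{\alpha r}{\Lambda r_i}\mM_i\Big).
\]
These vectors are rational and computable in polynomial time. The second part has $1$-norm at most $\alpha$. Since $r\ge1/\alpha$, we get
\[
1-2\alpha\le(1-\alpha)\sqrt{1-1/r}\le\norm{\vz_n}\le1,\qquad\norm{\vz_n}_1\le2 .
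\]
There are at most $N/r$ variables, and hence at most $N/r$ equations, so $d\le(1+\alpha)N$.

For $\vt\in\R^N$, let $y_i$ be the mean of $\vt$ on $C_i$, and let $X:=\sum_i\sum_{n\in C_i}(t_n-y_i)^2$. The first part of $\mZ\vt$ has entry $(1-\alpha)(t_n-y_i)$ at $n\in C_i$. The second part is $(\alpha r/\Lambda)\mM\vy$. Thus
\begin{equation}\label{eq:identity}
\norm{\mZ\vt}^2=(1-\alpha)^2X+\frac{\alpha^2r^2}{\Lambda^2}\norm{\mM\vy}^2 .
\end{equation}
Taking $\vt=\one$ shows that $\sum_n\vz_n=0$.

\emph{The satisfiable case.} For each block of Lemma~\ref{lem:complete}, collect the examples of all its variables. This group has size $r\kappa k^R+rb+r'=G$. Its indicator vector $\vt$ has $X=0$ and $\mM\vy=0$, so the group sums to zero by \eqref{eq:identity}. The family is $G$-nice.

\emph{The far case.} Let $\vt\in[-1,1]^N$. Then $\vy$ has entries in $[-1,1]$, and both $X$ and $\Psi(\vt)$ are at most $N$. If $\norm{\mM\vy}^2>\alpha^3m/\Delta$, then \eqref{eq:identity} and $r\ge r_0$ give
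\[
\norm{\mZ\vt}^2\ge\frac{\alpha^5r^2m}{\Delta\Lambda^2}\ge2rG_1m\ge N\ge\Psi(\vt).
\]
Otherwise Lemma~\ref{lem:sound} applies. All code variables have the same $r_i$, so they contribute at most $12\alpha N$ to $\sum_ir_i(y_i-\bar y)^2$. By \eqref{eq:light}, the other variables contribute at most $4\alpha N$. Hence
\[
\Psi(\vt)\le\sum_n(t_n-\bar y)^2=X+\sum_ir_i(y_i-\bar y)^2\le X+16\alpha N .
\]
Together with \eqref{eq:identity}, this gives $\norm{\mZ\vt}^2\ge X-2\alpha N\ge\Psi(\vt)-18\alpha N$. Since $18\alpha\le\delta$, the family is $\delta$-rigid.
\end{proof}

\section{Special Cases in SGD}\label{apx:cases}

Each claim that a task is hard is proved in the same way. We show that a solution provides a certificate that can be checked in polynomial time, in exact rational arithmetic, and that cannot exist for a $\delta$-rigid family. We run the supposed algorithm, within its time bound, on the family from Theorem~\ref{thm:main} and accept if a certificate appears. This decides an NP-hard problem and never accepts a negative instance.

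\subsection{Greedy, Nice and Dependent Permutations}

\begin{proof}[Proof of Example~\ref{ex:greedy}]
The bound holds for $n=0$ and $n=N$. Suppose it holds for some $n\le N-2$. The $N-n$ unused vectors sum to $-\vs_\pi^n$. The greedy choice is at least as good as their average, so
\[
\norm{\vs_\pi^{n+1}}^2\le\Big(1-\frac2{N-n}\Big)\norm{\vs_\pi^n}^2+1
\le\frac{n(N-n-2)}{N-1}+1=\frac{(n+1)(N-n-1)}{N-1}.
\]
Finally, $n(N-n)\le N^2/4$ and $N^2/(N-1)\le N+2$.
\end{proof}

\begin{proof}[Proof of Example~\ref{ex:nice}]
By Lemma~\ref{lem:rigid}(a), the pair $(\pi,n)$ is a certificate. For the second claim, take $n=N/2$; the families of Theorem~\ref{thm:main} have even $N$.
\end{proof}

\begin{proof}[Proof of Example~\ref{ex:dependent}]
Number all steps consecutively. Let $i_j$ be the example used at step $j\ge0$, and let $\vx^\tau$ be the iterate after $\tau$ steps. On \eqref{eq:quad} with $\vx_0=0$, $\lambda:=\gamma L$ and $\rho:=1-\lambda$, we have
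\begin{equation}\label{eq:unroll}
\nabla f(\vx^\tau)=-\lambda\sum_{j<\tau}\rho^{\tau-1-j}\vz_{i_j}.
\end{equation}
Complete epochs sum to zero, and every permutation has $\bar\phi\le N/2$. Lemma~\ref{lem:abel} therefore gives $\norm{\nabla f(\vx^\tau)}\le\lambda N=1/N$. Sum \eqref{eq:rec} over $\nu\le q<Q:=N^2$ and add the first $\nu$ squared order errors. This yields
\[
(1-A)\sum_{q<Q}\bar\phi_q^2\le\frac{\nu N^2}4+Q\big(255(1-A)+D\big).
\]
Thus some epoch has
\[
\bar\phi_q^2\le\frac\nu{4(1-A)}+255+(1-2\delta)\frac N4 .
\]
For $N$ larger than a constant, this is less than $(1-\delta)N/4$, and $\pi_q$ is a certificate as in Example~\ref{ex:nice}.
\end{proof}

\subsection{Other Norms and Balancing}

\begin{proof}[Proof of Example~\ref{ex:norms}]
Apply Theorem~\ref{thm:main} with $\delta=1/2$ and $G=G_0(1/2)$. For $p\ge2$ and $\vv\in\R^d$, we have $d^{1/p-1/2}\norm{\vv}\le\norm{\vv}_p\le\norm{\vv}$. In the nice case, the planted permutation has $\bar\phi^{(p)}\le G/2$. In the rigid case, Lemma~\ref{lem:rigid}(a) gives
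\begin{equation}\label{eq:lp}
\bar\phi^{(p)}(\pi)\ge d^{1/p-1/2}\sqrt{N/8}\qquad\text{for all }\pi .
\end{equation}
This is at least $d^{1/p}/4$ because $d\le2N$. Appending zero vectors does not change the optimal order error, and polynomially many suffice to make $d\le N^a$. This proves the first claim.

For the second claim, return to the unpadded family. Add zero coordinates until $d$ is a power of $4$, and multiply every vector by the normalized Hadamard matrix. This matrix is orthogonal and has rational entries $\pm d^{-1/2}$. Euclidean norms are unchanged, so \eqref{eq:lp} holds with the new $d$. Since $\norm{\vz_n}_1\le2$, each new vector has entries of absolute value at most $2d^{-1/2}$, and hence $p$-norm at most $2d^{1/p-1/2}$. The planted permutation now has $\bar\phi^{(p)}\le Gd^{1/p-1/2}$. The two cases differ by a factor of at least $\sqrt{N/8}/G$.

Finally, each vector is a difference of two consecutive prefix sums, so every permutation has $\bar\phi\ge\frac12\max_n\norm{\vz_n}$. By scaling, Example~\ref{ex:greedy} bounds the greedy order error by $\frac12\sqrt{N+2}\max_n\norm{\vz_n}$.
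\end{proof}

\begin{proof}[Proof of Example~\ref{ex:signs}]
Take the family from Theorem~\ref{thm:main} with $N\ge\delta^{-2}$, and set $\vv_n:=((1-\delta)\vz_n,\delta)$. Then $\norm{\vv_n}\le1$. In the nice case the number of groups is even. Giving half of them the sign $+1$ and the others $-1$ produces the sum zero. In the rigid case, all signs satisfy
\[
\Big\lVert\sum_n\epsilon_n\vv_n\Big\rVert^2\ge(1-\delta)^2\big(N-N\bar\epsilon^{\,2}-\delta N\big)+\delta^2N^2\bar\epsilon^{\,2}\ge(1-\delta)^3N. \qedhere
\]
\end{proof}

\subsection{Mean Estimation}

\begin{proof}[Proof of Example~\ref{ex:floor}]
Keep the notation of \eqref{eq:unroll}, and define weights
\[
w_n^\tau:=\sum_{j<\tau:\ i_j=n}\rho^{\tau-1-j},\qquad\text{so that}\qquad\nabla f(\vx^\tau)=-\lambda\mZ\vw^\tau .
\]
They are nonnegative and sum to at most $1/\lambda$. Also define $w_i^*:=\rho^i/(1-\rho^N)$ for $0\le i<N$. Then
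\[
\norm{\vw^*}^2=\frac{1+\rho^N}{(1-\rho^2)(1-\rho^N)},\qquad
\Psi_*:=\Psi(\vw^*)=\norm{\vw^*}^2-\frac1{N\lambda^2}.
\]

\emph{Step 1: Shuffle Once.} If one permutation is reused, the weight at time $\tau$ of the example used at step $\tau-1-i$ tends to $w_i^*$ as $\tau\to\infty$. Lemma~\ref{lem:random} gives
\begin{equation}\label{eq:SO}
\ESO=\lambda^2\Psi_*\frac{\sum_n\norm{\vz_n}^2}{N-1},\qquad\text{so}\qquad
(1-\delta)^2\lambda^2\Psi_*\le\ESO\le\frac{\lambda^2\Psi_*}{1-\delta}.
\end{equation}
We claim that
\begin{equation}\label{eq:psi}
\Psi_*\ge H/600 .
\end{equation}
Since $H\ge2$, the integer $K:=\lfloor H/2\rfloor$ is at least $H/3$. For $0\le i<K$,
\[
w_i^*-w_{i+K}^*=\rho^i\cdot\frac{1-\rho^K}{1-\rho^H}\cdot\frac{1-\rho^H}{1-\rho^N}.
\]
The first factor is at least $1-\lambda(K-1)\ge\frac12$. The second is at least $K/H\ge\frac13$, by concavity of $x\mapsto1-\rho^x$. The third equals $1$ if $H=N$ and is at least $1-e^{-1}$ otherwise. So each of these $K$ disjoint pairs differs by at least $1/10$ and contributes at least $1/200$ to $\Psi_*$. This proves \eqref{eq:psi}.

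\emph{Step 2: the nice case.} For the planted permutation, Lemma~\ref{lem:abel} gives $\norm{\nabla f(\vx^\tau)}\le\lambda G$. The first claim follows from \eqref{eq:SO} and \eqref{eq:psi}.

\emph{Step 3: rigidity along the run.} From now on the family is rigid and the permutations are arbitrary. We show that, for every epoch $q$,
\begin{equation}\label{eq:transfer}
\sum_{\tau=qN+1}^{(q+1)N}\norm{\mZ\vw^\tau}^2\ge\sum_{\tau=qN+1}^{(q+1)N}\Psi(\vw^\tau)-25\delta NH .
\end{equation}
The sequence $\one[i_j=n]-1/N$ has partial sums in $[-1,1]$. By Lemma~\ref{lem:abel}, $|w_n^\tau-\bar w^\tau|\le2$. Applying Lemma~\ref{lem:rigid}(b) to the single vector $\vw^\tau-\bar w^\tau\one$ gives
\begin{equation}\label{eq:single}
\norm{\mZ\vw^\tau}^2\ge\Psi(\vw^\tau)-4\delta N .
\end{equation}
This proves \eqref{eq:transfer} when $H=N$.

Suppose that $H<N$, so that $\rho^N\le\rho^H\le e^{-1}$. Split the times in \eqref{eq:transfer} into $H$ residue classes modulo $H$. Fix a class and an example $n$, and sum $w_n^\tau$ over the class. The visit to $n$ in epoch $q$ contributes at most $1/(1-\rho^H)$. The visit in epoch $q-a$, where $a\ge1$, contributes at most $\rho^{(a-1)N}/(1-\rho^H)$. The total is at most
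\[
\frac1{1-e^{-1}}\Big(1+\frac1{1-e^{-1}}\Big)<5 .
\]
Lemma~\ref{lem:rigid}(b) with $B=5$, applied to each class, proves \eqref{eq:transfer}.

\emph{Step 4: equally spaced visits minimize the weights.} Stop the run at time $T:=NQ$, and extend the weights by $\vw^{\tau+1}=\rho\vw^\tau$ for $\tau\ge T$. Let $j_q(n)$ be the step at which example $n$ is used in epoch $q$. Expanding the square and summing a geometric series gives
\[
\sum_{\tau\ge1}\norm{\vw^\tau}^2=\frac1{1-\rho^2}\sum_{q,q'<Q}\sum_n\rho^{|j_q(n)-j_{q'}(n)|}.
\]
For fixed $q$ and $q'$, the mean of $|j_q(n)-j_{q'}(n)|$ over $n$ is $N|q-q'|$. By Jensen's inequality, the right side is at least
\[
\frac N{1-\rho^2}\sum_{q,q'<Q}\rho^{N|q-q'|}
\ge\frac N{1-\rho^2}\sum_{a\in\mathbb Z}(Q-|a|)\rho^{N|a|}
=T\norm{\vw^*}^2-\frac{2N\rho^N}{(1-\rho^2)(1-\rho^N)^2}.
\]
The subtracted term is at most $2N/\lambda^3$. The times $\tau>T$ contribute at most $\norm{\vw^T}^2/(1-\rho^2)\le1/\lambda^3$. Since $\Psi(\vw^\tau)\ge\norm{\vw^\tau}^2-1/(N\lambda^2)$, we obtain
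\begin{equation}\label{eq:jensen}
\frac1T\sum_{\tau=1}^T\Psi(\vw^\tau)\ge\Psi_*-\frac3{Q\lambda^3}.
\end{equation}

\emph{Step 5: conclusion.} For $Q\ge1/(\delta\lambda^3)$, combining \eqref{eq:transfer}, \eqref{eq:jensen} and \eqref{eq:psi} gives
\[
\gE_Q\ge\lambda^2(\Psi_*-25\delta H-3\delta)\ge(1-16800\,\delta)\lambda^2\Psi_* .
\]
By \eqref{eq:SO}, the second claim holds with $C=17000$; it is trivial if $C\delta\ge1$.

If $\gamma\le1/(LN)$, then $H=N$. For a reused permutation, $\vw^{qN}$ converges to a rearrangement of $\vw^*$. Then \eqref{eq:single} and \eqref{eq:psi} give $\lim_q\norm{\nabla f(\vx_q)}^2\ge(1-2400\,\delta)\lambda^2\Psi_*$, and the third claim follows from \eqref{eq:SO}.

For the parameters in the last sentence of the example, $H=N$ and there are polynomially many steps. Both $\gE_Q$ and $\ESO$ are rational and computable in polynomial time. A sequence of permutations with $\gE_Q<(1-C\delta)\ESO$ is therefore a certificate.
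\end{proof}

\section{Theorem~\ref{thm:FL} and Special Cases in FL}

\begin{proof}[Proof of Theorem~\ref{thm:FL}]
Apply Theorem~\ref{thm:main} with $G=S$ and $N/S\ge1/\delta$. In the nice case, the planted permutation makes every cohort sum to zero.

In the rigid case, $N/2$ is a multiple of $S$, so Lemma~\ref{lem:rigid}(a) gives $\bar\varphi(\pi)^2\ge(1-\delta)N/4$. The indicator vectors of the cohorts have disjoint supports, and each has $\Psi=S(1-S/N)$. Lemma~\ref{lem:rigid}(b) with $B=1$ gives
\[
NS\,\mathcal R(\pi)=\sum_{j=1}^{N/S}\norm{\vs_\pi^{jS}-\vs_\pi^{(j-1)S}}^2\ge N-S-\delta N\ge(1-2\delta)N. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Example~\ref{ex:small}]
The hypothesis says that the family is $S$-nice. For $S=2$, every nonzero vector occurs as often as its negative, and the number of zero vectors is even. It suffices to pair opposite vectors.

For general fixed $S$, enumerate all zero-sum sets of size $S$ and choose a maximal disjoint collection of them. By maximality it meets each of the $N/S$ planted groups, so it covers at least $N/S$ vectors. Use these sets as the first cohorts. At most $(1-1/S)N$ vectors remain, and they sum to zero. Ordering them by Example~\ref{ex:greedy} gives the stated bound.

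If $S<1/\delta$, this bound is less than $(1-\delta)N/4$ for large $N$. The two cases of Theorem~\ref{thm:FL} can then be distinguished in polynomial time.
\end{proof}

\end{document}
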